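# The Four Instance-Wise Regret Rates for Learning Linear Quadratic Regulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cassel, Cohen and Koren proved that a linear quadratic regulator can be learned with polylogarithmic regret if $B$ is known, or if $A$ is known and the optimal gain has full row rank. We determine the attainable rates at fixed systems for every bounded semialgebraic class whose closure consists of stabilizable systems. The class splits into finitely many manifolds. On each of them, a single algorithm has expected regret of order $1$, $\log T$, $\varphi(T)\log T$ or $\sqrt T$, where $\varphi$ may tend to infinity arbitrarily slowly. We prove matching lower bounds at almost every point of each manifold. For single-input systems with known $A$, it follows that the rank condition can be dropped. It also follows that nearly logarithmic regret is possible when the "known" matrix is only a guess, with regret $O(\sqrt T)$ if the guess is wrong.

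## 1 Introduction

In the linear quadratic regulator (LQR), a learner steers the system
$$x_{t+1}=Ax_t+Bu_t+w_t$$
and pays a quadratic cost at every step. When $A$ and $B$ are both unknown, the worst-case regret over $T$ steps has order $\sqrt T$.

Cassel, Cohen and Koren (2020) found two forms of prior knowledge that reduce the expected regret to $O(\log^2T)$. Either $B$ is known, or $A$ is known and the optimal gain has full row rank. Jedra and Proutiere (2022) lowered both bounds to $O(\log T)$. The second guarantee is *instance-wise*: the system is fixed while $T$ grows, and the constant depends on the system.

Cassel et al. asked which other kinds of uncertainty permit such rates. Recent answers concern affine families of systems. For these, Liu (2026a,b) classifies the minimax rates, and Vignola, Zeilinger and Lee (2026) prove an instance-wise $O(\log^2T)$ bound under an identifiability condition.

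We give necessary and sufficient conditions in the instance-wise setting, for general semialgebraic classes. There are two separate obstructions. If wrong models arbitrarily close to the truth reproduce its optimal closed loop, then $O(\log T)$ regret is lost, but only by an arbitrarily slowly growing factor. Square-root regret is forced exactly when the class contains a whole curve along which the optimal gain changes invisibly.

### 1.1 Setup: Learning in LQR

States lie in $\mathbb R^d$, actions lie in $\mathbb R^k$, and $x_1=0$. The noise is i.i.d. $\mathcal N(0,\sigma^2I)$ with $\sigma$ known, and we rescale so that $\sigma=1$. The cost is $c_t=x_t^\top Qx_t+u_t^\top Ru_t$, with $Q,R\succ0$ known. We use the Euclidean norm $|\cdot|$ for vectors and the Frobenius norm $\|\cdot\|$ for matrices.

For $\theta=[A\ B]$ and a gain $K$, write $\theta[K]=A+BK$. This is linear in $\theta$. A stabilizable $\theta$ has an optimal gain $K_\theta$, an optimal closed loop $L_\theta=\theta[K_\theta]$ and an optimal average cost $J_\theta$. The expected regret is
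$$\mathrm{Reg}_T(\theta)=\mathbb E_\theta\sum_{t=1}^T(c_t-J_\theta).$$

The learner knows a class $\Theta$ containing $\theta$. It may randomize. It is given neither $T$ nor a stabilizing controller. We assume that the closure $\overline\Theta$ is a compact set of stabilizable systems. The bounds $\|A\|,\|B\|\le\vartheta$ and $J_\theta\le\nu$, of the kind assumed by Cassel et al., ensure this.

A set is *tame* if it is definable in a fixed o-minimal expansion of the real field. The reader may take this to mean semialgebraic, which already covers linear constraints, rank constraints and sparsity with unknown support. The general notion also covers images of compact boxes under real analytic maps.

We need three definitions.

- A system $\theta'\in\Theta$ is a **decoy** for $\theta$ if $\theta'[K_\theta]=L_\theta$ and $K_{\theta'}\ne K_\theta$. Let $\rho(\theta)\in[0,\infty]$ be the distance from $\theta$ to its set of decoys.
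- A direction $\Delta$ is **blind** at $\theta$ if $\Delta[K_\theta]=0$ and $dK_\theta\Delta\ne0$, where $dK_\theta$ is the derivative of the optimal gain. A **blind curve** is a $C^2$ map $\gamma:[0,1]\to\Theta$ such that $\gamma'(s)$ is blind at $\gamma(s)$ for all $s$.
- An algorithm is **consistent** if there is $\alpha<1$ such that $\mathrm{Reg}_T(\theta)=O(T^\alpha)$ for each $\theta\in\Theta$.

Constants in $O(\cdot)$ may depend on $\theta$. Throughout, $\varphi\ge1$ is an arbitrary nondecreasing function with $\varphi(T)\to\infty$.

### 1.2 Main results

The first theorem gives one algorithm for the whole class.

**Theorem 1.** *Let $\Theta$ be tame, and let finitely many tame subsets of it be given. Then $\Theta$ has a finite partition into $C^3$ manifolds, called strata, such that each given subset is a union of strata and each stratum has one of the following types.*

| Type | Property throughout the stratum | Rate $f(T)$ |
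|---|---|---|
| 1 | $K_\theta$ is constant and $\rho=\infty$ | $1$ |
| 2 | no blind tangent direction, $\rho>0$, and not type 1 | $\log T$ |
| 3 | no blind tangent direction, $\rho=0$ | $\varphi(T)\log T$ |
| 4 | a blind tangent direction at every point | $\sqrt T$ |

*For every $\varphi$ there is an algorithm (Algorithm 1 in Section 3.2) such that*
$$\mathrm{Reg}_T(\theta)\le C_\theta\, f(T)\qquad\text{for every }\theta\in\Theta\text{ and every }T\ge2,$$
*where $f$ is the rate of the stratum containing $\theta$ and $C_\theta<\infty$.*

The second theorem shows that these rates are optimal. "Almost every" refers to the volume measure of the stratum itself, so the statement has content on strata of every dimension.

**Theorem 2.** *Let $S$ be a stratum of the partition constructed for Theorem 1. Every consistent algorithm satisfies the following.*

1. *If $S$ has type 2, then $\liminf_T \mathrm{Reg}_T(\theta)/\log T>0$ for almost every $\theta\in S$.*
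2. *If $S$ has type 3, then $\mathrm{Reg}_T(\theta)/\log T\to\infty$ for every $\theta\in S$.*
3. *If $S$ has type 4, then $\limsup_T \mathrm{Reg}_T(\theta)/\sqrt T>0$ for almost every $\theta\in S$. This part does not need consistency.*

Together they give criteria that do not refer to the partition.

**Corollary 3.** *Let $\Theta$ be tame.*

1. *If $\Theta$ contains a blind curve, no algorithm has regret $o(\sqrt T)$ at every $\theta\in\Theta$. Otherwise, for every $\varphi$, some algorithm has regret $O(\varphi(T)\log T)$ at every $\theta\in\Theta$.*
2. *Regret $O(\log T)$ at every $\theta$ is attainable if and only if there is no blind curve and $\rho>0$ everywhere.*
3. *Regret $O(1)$ at every $\theta$ is attainable if and only if there are no decoys and $K_\theta$ takes finitely many values.*

We next specialize to the settings studied earlier. Let $\Theta_0$ be a compact semialgebraic set of stabilizable systems, and let $\Theta$ be its intersection with an affine subspace. Call $\theta$ *controller identifiable* if no direction parallel to that subspace is blind at $\theta$. This is the condition of Liu (2026a). Call $\theta$ *interior* if it lies in the interior of $\Theta_0$.

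**Corollary 4.** *In each case below, one algorithm attains all the stated upper bounds and has regret $O(\sqrt T)$ at every other system of $\Theta$.*

1. ***Any affine class.** The regret is $O(\log T)$ at every controller identifiable $\theta$. This includes all systems when $B$ is known. At every other interior $\theta$, each consistent algorithm has $\mathrm{Reg}_T(\theta)/\log T\to\infty$.*
2. ***Known $A\neq0$.** The regret is $O(\log T)$ if $\operatorname{rank}K_\theta=k$, and $O(\varphi(T)\log T)$ if $K_\theta=0$. For $k=1$ these cases cover all systems. An interior $\theta$ with $K_\theta=0$ is not controller identifiable. An interior $\theta$ with $0<\operatorname{rank}K_\theta<k$ lies on a blind curve in $\Theta$, and at almost every point of that curve any given algorithm has $\limsup_T\mathrm{Reg}_T/\sqrt T>0$.*
3. ***Untrusted guesses.** Let $\Theta=\Theta_0$, and let $A_0,B_0$ be given matrices. The regret is $O(\varphi(T)\log T)$ if $B=B_0$, and also if $A=A_0$ and $\operatorname{rank}K_\theta\in\{0,k\}$. No consistent algorithm has regret $O(\log T)$ at an interior $\theta$ with $A\ne0$.*

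Finally, the gap below $\sqrt T$ disappears without tameness.

**Proposition 5.** *For each $\beta\in(0,1/2)$ there is a compact class of stabilizable scalar systems on which some algorithm has regret $O(T^\beta)$ everywhere and no algorithm has regret $o(T^\beta)$ everywhere.*

### 1.3 Discussion

Cassel et al. justify their rank condition by an $\Omega(\sqrt T)$ bound for scalar systems with known $A$. Their hard systems change with $T$. Corollary 4(2) shows that one algorithm has nearly logarithmic regret at every fixed system of that family. With several inputs, the square-root obstruction does occur at fixed systems.

"Almost every" cannot be replaced by "every" in Theorem 2(3). Any one system can be made into a stratum, and a point never has type 4.

Our results concern the dependence on $T$. The constants $C_\theta$ are not explicit, and the lower bound of Cassel et al. shows that they cannot in general be uniform in $\theta$. Algorithm 1 minimizes over pieces of $\Theta$, and we do not claim the polynomial running time that Cassel et al. obtain for their two classes.

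### 1.4 Related work

Square-root regret for LQR goes back to Abbasi-Yadkori and Szepesvári (2011). Mania et al. (2019) attained it by certainty equivalence, and Simchowitz and Foster (2020) proved it optimal. Faradonbeh et al. (2020) obtain polylogarithmic regret by assuming that closed-loop error controls gain error. Lee et al. (2024) allow misspecified structure, at the price of a term linear in $T$. The role of models sharing a closed loop is classical (Polderman, 1986), and blind directions are the uninformative directions of Ziemann and Sandberg (2021).

The closest results are the following three.

- Liu (2026a) proves a bounded, logarithmic or square-root trichotomy for minimax regret on $T^{-1/4}$-neighborhoods of a known point in an affine class.
- Liu (2026b) determines minimax rates on fixed compact affine families, allowing partial observation and requiring no common stabilizer. That paper uses semialgebraic geometry, a finite cover, and a contraction like the one in our Lemma 10.
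- Vignola et al. (2026) prove $O(\log^2T)$ regret at controller identifiable points of an affine class. Their learner is given $T$, a stabilizer and a quantitative identifiability bound, and $R$ may be singular. For $R\succ0$, Corollary 4(1) removes one logarithm and these three inputs.

Minimax rates do not distinguish our types 3 and 4. A dichotomy between $\varphi(T)\log T$ and $\sqrt T$ was found for bandits on metric spaces by Kleinberg and Slivkins (2010). Bousquet et al. (2021) classify instance-wise rates in supervised learning.

Our algorithm borrows growing phases and an abort rule from Cassel et al. Searching a list of controllers until one works is an idea of Mårtensson (1985) and Fu and Barmish (1986). The decoy lower bound uses the change of measure of Lai and Robbins (1985). The almost-everywhere bounds are in the spirit of Rissanen (1986).

## 2 Preliminaries

Unless stated otherwise, $C,c>0$ depend only on $\overline\Theta,Q,R$ and may change from line to line.

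### 2.1 Linear quadratic control

We use the Riccati equation in the following standard form (Bertsekas, 1995). We have $K=K_\theta$ if and only if some $P\succ0$ satisfies
$$RK+B^\top PL=0,\qquad P=Q+K^\top RK+L^\top PL,\qquad\text{where }L=\theta[K].\tag{1}$$
In that case $L$ is stable, $P=P_\theta$ is determined by $(K,L)$, and $J_\theta=\operatorname{tr}P_\theta$.

On the open set of stabilizable systems, $K_\theta$ and $P_\theta$ are semialgebraic by (1) and analytic by the implicit function theorem. Hence $K_\theta$ is Lipschitz on $\overline\Theta$, and its norm there is at most some $\kappa$. By compactness there are $\delta_0>0$ and $\lambda<1$ such that
$$\|\theta[K]^t\|\le C\lambda^t\qquad\text{whenever }\theta\in\overline\Theta,\ \|K-K_\theta\|\le\delta_0 .\tag{2}$$

The *deviation* over a set of time steps is the sum of $|u_t-K_\theta x_t|^2$ over those steps. Let $D_T(\theta)$ be the expected deviation over steps $1,\dots,T$. The next lemma lets us work with $D_T$ in place of regret.

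**Lemma 6.** *For every algorithm,*
$$cD_T(\theta)-C\le\mathrm{Reg}_T(\theta)\le CD_T(\theta),\qquad \mathbb E_\theta\sum_{t\le T}|x_t|^2\le C\,(T+D_T(\theta)).$$

### 2.2 Tame sets

We use two standard facts (van den Dries, 1998; van den Dries and Miller, 1996).

**(T1)** Sets and maps defined from tame ones by first-order formulas are tame. This applies to images, to $\rho$, and to tangent bundles of tame manifolds.

**(T2)** Given a tame set $X$ and finitely many tame subsets of $X$ and real functions on $X$, there is a finite partition of $X$ into *cells*. Each cell is a connected, tame, embedded $C^3$ manifold. Each given subset is a union of cells, and each given function is continuous on each cell.

## 3 Proofs and Algorithms

This section constructs the partition and the algorithm, and derives the main results from a sequence of lemmas. Proofs not given here are in Appendices A–C.

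### 3.1 The partition

For a cell $S\subseteq\Theta$ and $\theta\in S$, consider two linear maps on the tangent space $T_\theta S$: the map $G_\theta\Delta=\Delta[K_\theta]$ and the map $dK_\theta$.

**Lemma 7.** *There is a finite partition of $\Theta$ into cells, compatible with the given subsets, with two properties on each cell. The ranks of $G_\theta$, $dK_\theta$ and $(G_\theta,dK_\theta)$ are constant. The function $\rho$ is identically $0$, identically $\infty$, or continuous with values in $(0,\infty)$.*

*Proof.* By (T2) we can meet the requirements on $\rho$ and the given subsets, and these persist under refinement. We show by induction on dimension that any cell $S$ can be refined to have constant ranks. Points need no refinement. Otherwise, apply (T2) to the level sets of the three ranks, which are tame by (T1). Subcells of dimension $\dim S$ are open in $S$, so they keep their tangent spaces and have constant ranks. The induction hypothesis applies to the other subcells. ∎

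These cells are the strata. If $\operatorname{rank}(G,dK)>\operatorname{rank}G$, the stratum has type 4. Otherwise $\ker G\subseteq\ker dK$, and it has type 1, 2 or 3.

We cover the strata by small compact pieces. A *chart* consists of a type, a compact set $N$, a radius $r\in(0,1]$ and a map $y$ on $\Theta$.

- For types 2–4, $N$ lies in a stratum of that type, and $y(\theta)=\theta$.
- For type 1, the chart comes from a stratum $S$ with constant gain $K_S$. Here $N\subseteq\{L_\theta:\theta\in S\}$ and $y(\theta)=\theta[K_S]$.

A chart *holds* $\theta$ if $y(\theta)\in N$. It is *near* $\theta$ if $\operatorname{dist}(y(\theta),N)<r$.

**Lemma 8.** *There is a finite or countable list of charts with the following properties.*

1. *Each $\theta\in\Theta$ is held by some chart, and only finitely many charts are near it.*
2. *If a type 1 chart holds $\theta\in\Theta$, then $K_\theta=K_S$.*
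3. *For types 2–4, $\operatorname{diam}N\le2r$, and optimal gains of points of $N$ differ by at most $\delta_0$.*
4. *For types 2 and 3, there is $\Lambda\le1/(32r)$ such that $\|K_{\theta''}-K_{\theta'}\|\le\Lambda\|(\theta''-\theta')[K_{\theta'}]\|$ for all $\theta',\theta''\in N$.*
5. *For type 2, $\rho>3r$ on $N$.*

### 3.2 Upper bound

The algorithm tries charts one at a time and keeps each until a test rejects it. We will show that trying a wrong chart has finite expected cost, even over an infinite horizon.

There are three subroutines, with constants $b\ge1$ and $\Gamma\ge b^2$. By (2), there are gains $F_1,\dots,F_M$ and an integer $h$ such that each $\theta\in\overline\Theta$ has $\|\theta[F_i]^h\|\le1/4$ for some $i$.

**Reset$(b')$.** Set $i=1$. While the state has norm above $b'$, play $F_i$ for $h$ steps. If those steps did not reduce the norm to at most half its value, advance $i$ cyclically.

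**Run$(K,n)$.** Number the steps of the run from $1$. For $t=1,\dots,n$, stop if $\sum_{s\le t}|x_s|^2>\Gamma n$, and otherwise play $Kx_t$. If all $n$ steps were played and $\sum_{t\le n}x_tx_t^\top\succeq(n/4)I$, return
$$\hat L=\Big(\sum_{t\le n}x_{t+1}x_t^\top\Big)\Big(\sum_{t\le n}x_tx_t^\top\Big)^{-1}.$$
Otherwise the run is *void*.

**Probe.** Play $\eta$ drawn uniformly from $\{\pm1\}^k$. Record $x'\eta^\top$, where $x'$ is the next state. Then call Reset$(b)$.

**Lemma 9.** *For suitable $b$ and $\Gamma$, the following bounds hold for all $\theta\in\overline\Theta$, conditionally on the past.*

1. *For $b'\ge b$, Reset$(b')$ started at $x$ ends almost surely, with expected deviation at most $C|x|^2\mathbf 1\{|x|>b'\}$.*
2. *Start Run$(K,n)$ with $|x|\le b\sqrt n$ and $\|K\|\le\kappa$. Let $\delta=\|K-K_\theta\|$, let $x_{\rm end}$ be the final state, and let $\xi=\|\hat L-\theta[K]\|$, with $\xi=0$ for a void run. The deviation is at most $\Gamma n\delta^2$, and*
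$$\mathbb E|x_{\rm end}|^2\le C(1+n\delta^2),\qquad \mathbb P(\xi\ge s)\le Ce^{-cns^2}\quad(s>0).$$
*If $\delta\le\delta_0$, then also $\mathbb P(\text{void})\le Ce^{-cn}$ and $\mathbb E|x_{\rm end}|^4\le C$.*
3. *A probe started with $|x|\le b$ has expected deviation at most $C$. The mean $\hat B$ of the records of the next $m$ such probes satisfies $\mathbb P(\|\hat B-B\|\ge s)\le Ce^{-cms^2}$.*

Put $\varepsilon_j=j^{-1/4}$ and $\psi(j)=\min\{j,\varphi(2^{j-1})\}$. In attempt $a$, the total number of probes after round $j\geq 1$ is
$$m_j=aj+\begin{cases}0&\text{for type 2},\\ \lceil j\psi(j)\rceil&\text{for type 3},\\ \lceil2^{j/2}\rceil&\text{for type 4},\end{cases}\qquad m_0=0.$$

> **Algorithm 1.** Let $a_0\ge4$ be a large constant. For $a=a_0,a_0+1,\dots$, write $a$ as an odd multiple of $2^{i-1}$. If chart $i$ exists and has $r\ge2\varepsilon_a$, make attempt $a$ with that chart.
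>
> **Attempt $a$.** For types 2–4, pick $\theta_1\in N$. For rounds $j=1,2,\dots$:
>
> 1. Set $K_j=K_S$ for type 1, and $K_j=K_{\theta_j}$ otherwise. Obtain $\hat L_j$ from Run$(K_j,2^j)$.
> 2. For types 2–4, call Reset$(b)$ and probe until this attempt has $m_j$ records. Let $\hat B_j$ be their mean.
> 3. If the run is not void, set $\hat y_j=\hat L_j$ for type 1, and $\hat y_j=[\hat L_j-\hat B_jK_j\ \ \hat B_j]$ otherwise.
> 4. The round *passes* if the run is not void and $\operatorname{dist}(\hat y_j,N)\le\varepsilon_j$. Type 2 also requires $\|\hat L_j-L_{\theta_j}\|\le\varepsilon_j$. If $j\ge a$ and the round does not pass, call Reset$(b)$ and quit the attempt.
> 5. For type 1, call Reset$(b2^{j/2})$. For the other types, keep $\theta_{j+1}=\theta_j$ after a void run. Otherwise let $\theta_{j+1}$ minimize, over $\theta'\in N$, the quantity $\|\theta'[K_j]-\hat L_j\|$ for types 2 and 3, or $\|\theta'-\hat y_j\|$ for type 4. Break ties lexicographically.

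Every attempt starts with $|x|\le b$, and every subroutine call meets the conditions of Lemma 9. We analyze an attempt conditionally on its start. Its variables are defined for all $j$ by letting it continue with quitting disabled.

Let $\delta_j=\|K_j-K_\theta\|$. Constants $C_\theta$ may depend on $\theta$, the charts and $\varphi$. They never depend on $a$, $j$, $T$ or the starting state.

The first lemma says that closed-loop fitting converges at the parametric rate. It suffices that $N$ contains a nearby system equivalent to the true one.

**Lemma 10.** *Consider a chart of type 2 or 3. Suppose that some $\bar\theta\in N$ has $\|\bar\theta-\theta\|\le3r$, $K_{\bar\theta}=K_\theta$ and $L_{\bar\theta}=L_\theta$. Then $(\mathbb E\delta_j^4)^{1/4}\le C(1+\Lambda)2^{-j/2}$.*

The next two lemmas treat wrong and correct charts.

**Lemma 11.** *If the chart of attempt $a$ does not hold $\theta$, the expected deviation of the entire attempt is at most $C_\theta2^a$. One constant works for all such charts.*

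**Lemma 12.** *If the chart holds $\theta$, the expected deviation in the first $T\ge2$ steps of attempt $a$ is at most $C_\theta2^af(T)$, where $f$ is the rate of the chart's type. The probability that the attempt ever quits tends to $0$ as $a\to\infty$, uniformly in the starting state.*

**Proof of Theorem 1.** Fix $\theta$, and let $f$ be the rate of its stratum. Only finitely many charts hold $\theta$. Each of them has type 1 or comes from the stratum of $\theta$. By Lemmas 11 and 12, attempt $a$, if made, contributes at most $C_\theta2^af(T)$ to $D_T(\theta)$ in conditional expectation.

Let chart $i$ hold $\theta$. Among large values of $a$, it is scheduled once in every $2^i$. By Lemma 12, it eventually quits with conditional probability at most $4^{-2^i}$ each time. Attempt $a$ is made only if all earlier attempts quit, so it is made with probability at most $C_\theta4^{-a}$. Therefore
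$$D_T(\theta)\le C_\theta\sum_a4^{-a}2^af(T)\le C_\theta f(T),$$
and Lemma 6 finishes the proof. ∎

### 3.3 Lower bounds

Fix an algorithm. Let $\mathrm{KL}_T(\theta,\theta')$ be the divergence between the laws of $(x_t,u_t)_{t\le T}$ under $\theta$ and $\theta'$. Let $W_n(\theta)=D_{2n}(\theta)-D_n(\theta)$, understood as the expected deviation over steps $n+1,\dots,2n$. We first compare two systems.

**Lemma 13.** *Let $\theta,\theta'\in\Theta$.*

1. $\mathrm{KL}_T(\theta,\theta')\le C\|(\theta'-\theta)[K_\theta]\|^2(T+D_T(\theta))+\|\theta'-\theta\|^2D_T(\theta)$.
2. *If $\mathrm{KL}_{2n}(\theta,\theta')\le1/8$, then $W_n(\theta)+W_n(\theta')\ge cn\|K_\theta-K_{\theta'}\|^2$.*
3. *If $\theta'$ is a decoy for $\theta$ and the algorithm is consistent with exponent $\alpha\in(0,1)$, then*
$$\liminf_T\frac{D_T(\theta)}{\log T}\ge\frac{1-\alpha}{2\|\theta'-\theta\|^2}.$$

Packing arguments turn these comparisons into bounds at fixed points of a curve.

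**Lemma 14.** *Let $\gamma:[0,1]\to\Theta$ be $C^2$ with $\frac{d}{ds}K_{\gamma(s)}\neq0$ everywhere. For every algorithm and almost every $s$,*
$$\liminf_T D_T(\gamma(s))/\log T>0.$$
*If $\gamma$ is blind, then also $\limsup_T D_T(\gamma(s))/\sqrt T>0$ for almost every $s$.*

**Proof of Theorem 2.** By Lemma 6 it suffices to bound $D_T$. Lemma 13(3) settles type 3, and type 2 when $\rho<\infty$.

On any other type 2 stratum, $dK$ has constant positive rank. Near each point there is thus a $C^2$ tangent vector field $V$ with $dK(V)\ne0$. On a type 4 stratum, $\ker G$ is a $C^2$ subbundle of the tangent bundle, and at no point is it contained in $\ker dK$. There we can choose $V$ to satisfy $G(V)=0$ as well, so its integral curves are blind.

In both cases, the set where the claimed bound fails is Borel. By Lemma 14 it meets each integral curve in a null set. Fubini's theorem, in coordinates that straighten $V$, shows that it is locally null. Countably many such neighborhoods cover $S$. ∎

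### 3.4 Consequences

**Proof of Corollary 3.** A blind curve rules out $o(\sqrt T)$ by Lemma 14. Every type 4 stratum contains a blind curve, as just shown. So if there is no blind curve, Theorem 1 gives $O(\varphi(T)\log T)$ everywhere.

If in addition $\rho>0$, only types 1 and 2 occur. Conversely, an algorithm with regret $O(\log T)$ everywhere is consistent, so Theorem 2(2) excludes points with $\rho=0$.

Finally, the two theorems show that bounded regret everywhere is attainable exactly when all strata have type 1. Since strata are connected, this is the condition in part 3. ∎

**Proof of Corollary 4.** Write $K,L,P$ for the values at $\theta$, and put $H=R+B^\top PB$. Let $\Delta=[\Delta_A\ \Delta_B]$ satisfy $\Delta[K]=0$. In this direction $dL=B\,dK$, so differentiating (1) gives $dP=L^\top(dP)L$. Thus $dP=0$, and then
$$dK_\theta\Delta=-H^{-1}\Delta_B^\top PL.$$
Equation (1) also shows that $K$ remains optimal for $\theta+\Delta$ if and only if $\Delta_B^\top PL=0$. Consequently,
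$$\theta+\Delta\in\Theta\text{ is a decoy for }\theta\iff\Delta\text{ is blind at }\theta.\tag{3}$$

*Part 1.* A controller identifiable point has no blind tangent direction, and by (3) it has no decoy. Its stratum has type 1 or 2. At any other interior point, small multiples of a blind direction give decoys, so $\rho=0$ and Lemma 13(3) applies. When $B$ is known, $\Delta[K]=\Delta_A$, so no direction is blind.

*Part 2.* Take the level sets of $\operatorname{rank}K_\theta$ as the given subsets. If the rank is $k$, then $\Delta_BK=0$ forces $\Delta_B=0$, and part 1 applies. A stratum on which $K=0$ has $dK=0$ on its tangent spaces, so it is not of type 4.

By (1), $L=0$ would imply $K=0$ and $A=0$. So if $A\ne0$, some $Y$ has $Y^\top PL\ne0$, and the direction
$$[-YK\ \ Y]\tag{4}$$
is blind. When $K=0$ this direction leaves $A$ fixed, so $\theta$ is not controller identifiable.

Now let $0<\operatorname{rank}K_\theta<k$. Choose $z_0\ne0$ and $q$ with $z_0^\top K_\theta=0$ and $q^\top RK_\theta\ne0$. Keep $A$ and $P$ fixed. For small $s$, solve
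$$B'=Bqz^\top,\qquad U'=H^{-1}zq^\top RU,\qquad\text{where } z=U^{-\top}z_0,\quad H=R+B^\top PB,$$
starting from the given $B$ and $U=I$. Put $K=UK_\theta$, $L=A+BK$ and $E=RK+B^\top PL$.

Since $z^\top K=0$, we have $B'K=0$ and $L'=BK'$. Hence
$$E'=HK'+zq^\top B^\top PL=zq^\top E.$$
As $E(0)=0$, we get $E\equiv0$. It follows that
$$(K^\top RK+L^\top PL)'=K'^\top E+E^\top K'=0.$$
So (1) holds for all small $s$, and $K(s)$ is optimal for $[A\ B(s)]$. Also $K'(0)=H^{-1}z_0q^\top RK_\theta\ne0$. A short piece of this curve is therefore a blind curve in $\Theta$, and Lemma 14 applies.

*Part 3.* Take as given subsets $\{B=B_0\}$, $\{A=A_0,\operatorname{rank}K_\theta=k\}$ and $\{A=A_0,K_\theta=0\}$. By the arguments above, no stratum inside them has a blind tangent direction. The lower bound follows from (4) and part 1. ∎

## A Algorithm 1 Proofs

### A.1 Bounds for a single round

In this appendix, "cost" means expected deviation. Let $\xi_j=\|\hat L_j-\theta[K_j]\|$ and $\zeta_j=\|\hat y_j-y(\theta)\|$, both set to $0$ after a void run.

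For type 1, $\zeta_j=\xi_j$; put $n_j=2^j$. For the other types, $\zeta_j\le\xi_j+(1+\kappa)\|\hat B_j-B\|$; put $n_j=\min\{m_j,2^j\}$. Lemma 9 gives
$$\mathbb P(\zeta_j\ge s)\le Ce^{-cn_js^2}.\tag{5}$$
For $j\ge a\ge4$ we have $n_j\ge aj$, since $2^j\ge j^2$.

By Lemma 9, for types 2–4 the cost of round $j$, given the past, is at most
$$C\big(2^j\delta_j^2+m_j-m_{j-1}\big).\tag{6}$$
For every type it is at most $C(2^j+a)$, including any final reset. So rounds $1,\dots,a$ cost at most $C2^a$.

Let $p_j$ be the probability that round $j$ passes. For $j\ge a$, round $j+1$ is played only if round $j$ passes. The entire attempt therefore costs at most
$$C2^a+C\sum_{j\ge a}2^jp_j.\tag{7}$$
The constants in (5)–(7) do not depend on the chart.

### A.2 Proof of Lemma 10

Since $(\bar\theta-\theta)[K_\theta]=0$, we have $\|(\bar\theta-\theta)[K_j]\|\le3r\delta_j$. If run $j$ is not void, this gives $\|\bar\theta[K_j]-\hat L_j\|\le\xi_j+3r\delta_j$. The choice of $\theta_{j+1}$ then implies
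$$\|(\theta_{j+1}-\bar\theta)[K_j]\|\le2\xi_j+6r\delta_j .$$
Replacing $K_j$ by $K_{\bar\theta}$ changes the left side by at most $2r\delta_j$. Lemma 8(3,4) now gives $\delta_j\le\delta_0$ and
$$\delta_{j+1}\le2\Lambda\xi_j+\tfrac14\delta_j+\delta_0\mathbf 1\{\text{run }j\text{ is void}\}.$$
By Lemma 9(2), the first and last terms have $L^4$ norm at most $C(1+\Lambda)2^{-j/2}$. Since $1/4<2^{-1/2}$, Minkowski's inequality and induction give the claim. ∎

### A.3 Proof of Lemma 11

*Charts not near $\theta$.* Passing round $j\ge a$ forces $\zeta_j\ge r-\varepsilon_j\ge\varepsilon_a$. By (5), $p_j\le Ce^{-c\sqrt a\,j}$. Choose $a_0$ so that $c\sqrt{a_0}\ge\log4$. Then (7) is at most $C2^a$, uniformly over these charts.

*Charts near $\theta$.* There are finitely many, so we may fix one. Let $g=\operatorname{dist}(y(\theta),N)>0$. Once $\varepsilon_j\le g/2$, (5) gives
$$p_j\le Ce^{-cn_jg^2}.\tag{8}$$
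For types 1, 3 and 4, $n_j/j\to\infty$ uniformly in $a$. Hence $p_j\le C_\theta4^{-j}$, and (7) gives the claim.

For type 2, let
$$g'=\min_{\theta'\in N}\|\theta[K_{\theta'}]-L_{\theta'}\|.$$
If $g'>0$, the additional test can pass only when $\xi_j\ge g'-\varepsilon_j$. Lemma 9(2) again gives $p_j\le C_\theta4^{-j}$.

If $g'=0$, some $\bar\theta\in N$ has $\theta[K_{\bar\theta}]=L_{\bar\theta}$. We have $\|\theta-\bar\theta\|\le3r<\rho(\bar\theta)$, so $\theta$ is not a decoy for $\bar\theta$. Therefore $K_\theta=K_{\bar\theta}$ and $L_\theta=L_{\bar\theta}$, and Lemma 10 applies. By (6) and Cauchy–Schwarz, for $j\ge a$ round $j+1$ contributes at most
$$Cp_j^{1/2}\big(2^{j+1}(\mathbb E\delta_{j+1}^4)^{1/2}+a\big)\le C_\theta\,a\,p_j^{1/2}.$$
By (8) and $n_j\ge j$, these terms sum to at most $C_\theta a$. ∎

### A.4 Proof of Lemma 12

*Type 1.* By Lemma 8(2), $\delta_j=0$, so the runs have zero deviation. By Lemma 9(2), $1-p_j\le C\exp(-c2^j/\sqrt j)$. The reset in step 5 costs at most
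$$C\,\mathbb E\big[|x_{\rm end}|^2\mathbf 1\{|x_{\rm end}|^2>2^j\}\big]\le C2^{-j}.$$
A reset on quitting in round $j$ contributes at most $C(1-p_j)^{1/2}$, by Cauchy–Schwarz. All these bounds are summable in $j$, which proves both claims.

*Cost for types 2–4.* Here $\theta\in N$. A round $j>a$ follows a complete run of length $2^{j-1}$. It can thus begin within $T$ steps only if $j\le J=\lfloor\log_2T\rfloor+1$. By (6), the cost is at most
$$C2^a+Cm_J+C\sum_{j\le J}2^j\,\mathbb E\delta_j^2 .$$
In each case $m_J\le Caf(T)$.

For types 2 and 3, Lemma 10 with $\bar\theta=\theta$ bounds the sum by $C_\theta J$. For type 4, a run that is not void gives $\|\theta_{j+1}-\theta\|\le2\zeta_j$. Hence
$$\delta_{j+1}\le C\zeta_j+\delta_0\mathbf 1\{\text{run }j\text{ is void}\}.$$
Since $n_j\ge2^{j/2}$ and $\delta_j\le\delta_0$, we get $\mathbb E\delta_{j+1}^2\le C2^{-j/2}$. The sum is then at most $C\sqrt T$.

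*Quitting for types 2–4.* Run $j$ is void with probability at most $Ce^{-c2^j}$. By (5), the distance test fails with probability at most $Ce^{-c\sqrt j}$.

It remains to treat the additional test for type 2. Suppose runs $j-1$ and $j$ are not void. Since $\theta\in N$, we have $\|(\theta_j-\theta)[K_{j-1}]\|\le2\xi_{j-1}$, and so
$$\|\hat L_j-L_{\theta_j}\|\le\xi_j+2\xi_{j-1}+2r(\delta_{j-1}+\delta_j).$$
The right side has second moment at most $C_\theta2^{-j}$. It exceeds $\varepsilon_j$ with probability at most $C_\theta\sqrt j\,2^{-j}$.

All these bounds are summable in $j$ and independent of $a$. Their sum over $j\ge a$ tends to $0$. ∎

## B Lower Bound Proofs

### B.1 Proof of Lemma 13

*Part 1.* The chain rule for Gaussian transitions gives
$$\mathrm{KL}_T(\theta,\theta')=\tfrac12\sum_{t<T}\mathbb E_\theta\big|(\theta'-\theta)[K_\theta]x_t+(B'-B)(u_t-K_\theta x_t)\big|^2,$$
where $B'$ is the input matrix of $\theta'$. Now apply Lemma 6.

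*A bound used in parts 2 and 3.* All sums below run over $n<t\le2n$. Let $Y=K_\theta-K_{\theta'}$, and let $e$ be a top unit right singular vector of $Y$. Then $|Yx|^2\ge\|Y\|^2(e^\top x)^2/d$.

Given the past, $e^\top x_t$ is Gaussian with variance $1$. So $|e^\top x_t|<0.1$ has probability at most $0.08$. By Markov's inequality, this happens for at least half of the steps with probability at most $0.16$. Thus
$$\mathbb P_\theta\Big(\sum|Yx_t|^2\ge4z\Big)\ge0.84,\qquad z=\frac{n\|Y\|^2}{800d}.\tag{9}$$
Write $Z=\sum|u_t-K_\theta x_t|^2$ and $Z'=\sum|u_t-K_{\theta'}x_t|^2$. On the event in (9) we have $Z+Z'\ge2z$.

*Part 2.* By Pinsker's inequality, the total variation distance is at most $1/4$. Markov's inequality gives
$$\mathbb P_\theta(Z>4W_n(\theta))\le\tfrac14,\qquad \mathbb P_\theta(Z'>4W_n(\theta'))\le\tfrac14+\tfrac14 .$$
Since $0.84>3/4$, some outcome in (9) avoids both events. Hence $4W_n(\theta)+4W_n(\theta')\ge2z$.

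*Part 3.* Take $n=\lfloor T/2\rfloor$, and let $\mathcal E=\{Z'\ge z\}$. By consistency and Lemma 6, $\mathbb P_\theta(Z>z)\to0$. So (9) gives $\mathbb P_\theta(\mathcal E)\ge1/2$ for large $T$. On the other hand, $\mathbb P_{\theta'}(\mathcal E)\le D_T(\theta')/z=O(T^{\alpha-1})$. Part 1 and data processing yield
$$\|\theta'-\theta\|^2D_T(\theta)\ge\mathbb P_\theta(\mathcal E)\log\frac1{\mathbb P_{\theta'}(\mathcal E)}-\log2\ge\frac{1-\alpha}2\log T-O(1).\qquad∎$$

### B.2 Proof of Lemma 14

After subdividing and reparametrizing the curve, we may assume that $\|K_{\gamma(s)}-K_{\gamma(s')}\|\ge c|s-s'|$. Constants here may depend on $\gamma$. We write $D_T(s)$ and $W_n(s)$ for the values at $\gamma(s)$.

*The square-root bound.* For a blind curve, Taylor's theorem gives
$$\|(\gamma(s')-\gamma(s))[K_{\gamma(s)}]\|\le C|s-s'|^2.$$
Fix $\epsilon\in(0,1)$, and for $T\ge2$ let $E_T=\{s:D_T(s)\le\epsilon\sqrt T\}$. Take $s,s'\in E_T$ with $|s-s'|\le c_1T^{-1/4}$. Lemma 13(1) bounds their divergence by $C(c_1^4+c_1^2)$, which is at most $1/8$ for a small constant $c_1$. Lemma 13(2) with $n=\lfloor T/2\rfloor$ then gives $|s-s'|\le C\sqrt\epsilon\,T^{-1/4}$.

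Cover $[0,1]$ by intervals of length $c_1T^{-1/4}$. The last bound shows that $E_T$ has measure at most $C\sqrt\epsilon$. Any $s$ with $D_T(s)=o(\sqrt T)$ lies in $E_T$ for all large $T$. By Fatou's lemma, these $s$ have measure at most $C\sqrt\epsilon$. Let $\epsilon\to0$.

*The logarithmic bound.* The intervals of generation $i$ are the $8^i$ equal subintervals of $[0,1)$. Each has eight children. Put $t_i=64^{i-i_0}$ for a large constant $i_0$. For a small constant $\epsilon\in(0,1)$ and large $m$, let
$$E^m=\{s:D_{2t_{2m}}(s)\le\epsilon m/2\}.$$
Consider the scales $m<i\le2m$. If $s,s'\in E^m$ share an interval of generation $i$, Lemma 13(1) bounds their divergence at time $2t_i$ by $C64^{-i}(t_i+m)$. This is at most $1/8$ when $i_0$ and $m$ are large.

Call $s\in E^m$ *cheap at scale $i$* if $W_{t_i}(s)\le\epsilon$. By Lemma 13(2), two cheap points in one interval of generation $i$ are within distance $C\sqrt\epsilon\,8^{i_0-i}$. Choose $\epsilon$ so that this is less than $8^{-i-1}$. The cheap points of each interval then meet at most two of its children. Mark those children.

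The time windows $(t_i,2t_i]$ are disjoint, so each $s\in E^m$ is cheap at no fewer than $m/2$ of the $m$ scales. It lies in a marked child at each such scale. A uniform random point, given its interval of generation $i$, lies in a marked child with probability at most $1/4$. By Azuma's inequality, $E^m$ has measure at most $e^{-cm}$.

By Borel–Cantelli, almost every $s$ has $D_{2t_{2m}}(s)>\epsilon m/2$ for all large $m$. The claim follows because $D_T$ is nondecreasing in $T$ and $\log t_{2m}$ is affine in $m$. ∎

### B.3 Proof of Proposition 5

*The class.* Take $d=k=1$ and $Q=R=1$. For $(K,P)$ near $(0,2)$, define
$$L=\sqrt{1-(1+K^2)/P},\qquad B=-K/(PL),\qquad A=L-BK.$$
By (1), the system $\theta=[A\ B]$ has optimal gain $K$. Moreover $\partial_KL=B$ and $\partial_PL>0$. For two such systems,
$$(\theta'-\theta)[K]=L'-L-B'(K'-K)=\partial_PL\cdot(P'-P)+O(|K'-K|^2+|P'-P|^2).$$

Let $q=1/(1-\beta)\in(1,2)$. Let $\Theta$ consist of the systems with
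$$K=\sum_{i\ge i_0}\omega_i4^{-i},\qquad P=2+\sum_{i\ge i_0}\omega_i4^{-qi},\qquad\omega_i\in\{0,1\}.$$
Consider the first digit at which two sequences differ. For all large $i_0$, with constants independent of $i_0$, we obtain
$$c|K'-K|^q\le|(\theta'-\theta)[K]|\le C|K'-K|^q,\qquad\|\theta'-\theta\|\le C|K'-K|.\tag{10}$$
Lemmas 6, 9 and 13 do not use tameness, so they apply to this class.

*Upper bound.* In round $j$, call Run$(K_j,2^j)$ and Reset$(b)$, and use the type 2 update with $N=\Theta$. For large $i_0$ all gains differ by at most $\delta_0$. After a run that is not void, (10) gives
$$c\delta_{j+1}^q\le2\xi_j+C\delta_{j+1}\delta_j.$$
Since $q<2$, for large $i_0$ the last term is at most $(c/5)(\delta_{j+1}^q+\delta_j^q)$. So $\delta_{j+1}^q\le C\xi_j+\delta_j^q/4$.

As in Lemma 10, $\delta_j^q$ has $L^4$ norm at most $C2^{-j/2}$. Thus $\mathbb E\delta_j^2\le C2^{-j/q}$, and round $j$ has expected deviation at most $C2^{\beta j}$. A round with $j>\log_2T+1$ starts by time $T$ only if the preceding run was void, so such rounds contribute $O(1)$ in total. Hence $D_T=O(T^\beta)$.

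*Lower bound.* Let $T=\lfloor c_116^{qi}\rfloor$ with $c_1$ small, and let $\theta,\theta'$ differ only in digit $i$. If $D_T(\theta)\le T^\beta$, then (10) and Lemma 13(1) give
$$\mathrm{KL}_T(\theta,\theta')\le Cc_1+C16^{(q-2)i}\le1/8$$
for large $i$. Lemma 13(2) then yields $D_T(\theta)+D_T(\theta')\ge cT16^{-i}\ge c'T^\beta$.

In every case, one member of the pair has $D_T\ge c''T^\beta$. For independent fair digits, this inequality therefore holds with probability at least $1/2$ for each large $i$. By the reverse Fatou lemma, some fixed system satisfies it for infinitely many $i$. ∎

## C Technical Lemmas

### C.1 Proof of Lemma 6

Write $K,L,P$ for the values at $\theta$. Put $H=R+B^\top PB$, $v_t=u_t-Kx_t$ and $|x|_P^2=x^\top Px$. Since $|v_t|^2\le Cc_t$, infinite $D_T$ implies infinite regret. So assume $D_T<\infty$.

Split $x_t=x_t^\circ+z_t$, where both parts start at $0$ and
$$x^\circ_{t+1}=Lx_t^\circ+w_t,\qquad z_{t+1}=Lz_t+Bv_t.$$
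By (2) and Young's convolution inequality,
$$\mathbb E|x_t^\circ|^2\le C,\qquad\sum_{t\le T+1}|z_t|^2\le C\sum_{t\le T}|v_t|^2.\tag{11}$$
This proves the bound on the states.

Equation (1) implies the identity
$$|x|_Q^2+|u|_R^2+|Ax+Bu|_P^2-|x|_P^2=|u-Kx|_H^2.$$
Summing it along the trajectory gives
$$\mathrm{Reg}_T=\mathbb E\sum_{t\le T}|v_t|_H^2-\mathbb E|x_{T+1}|_P^2\le CD_T.$$
Summing it along the noiseless trajectory $(z_t,Kz_t+v_t)$ gives
$$\sum_{t\le T}|v_t|_H^2-|z_{T+1}|_P^2=\sum_{t\le T}\big(|z_t|_Q^2+|Kz_t+v_t|_R^2\big)\ge c\sum_{t\le T}|v_t|^2.$$
Finally, $|x_{T+1}|_P^2\le(1+\epsilon)|z_{T+1}|_P^2+(1+1/\epsilon)|x^\circ_{T+1}|_P^2$. With (11), this yields $\mathrm{Reg}_T\ge(c-C\epsilon)D_T-C(1+1/\epsilon)$. Take $\epsilon$ small. ∎

### C.2 Proof of Lemma 8

*A local error bound.* Let $S$ have type 2 or 3, and let $p\in S$ have input matrix $B_p$. We have $dL=G+B\,dK$ and $\ker G\subseteq\ker dK$. So the map $\theta\mapsto(K_\theta,L_\theta)$ has constant rank $\ell=\operatorname{rank}G$ on $S$. If $\ell=0$, the gain is constant and the inequality in part 4 is trivial.

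Otherwise, the rank theorem writes this map near $p$ as $(\Phi_K,\Phi_L)\circ\pi$. Here $\pi$ is a submersion onto an open ball in $\mathbb R^\ell$, and $\Phi_K,\Phi_L$ are $C^1$. Let $\Psi=d\Phi_L-B_p\,d\Phi_K$, evaluated at $\pi(p)$. Then $\Psi\circ d\pi_p=G_p$ has rank $\ell$, so $\Psi$ is injective.

For $\theta',\theta''\in S$ tending to $p$, put $z=\pi(\theta'')-\pi(\theta')$. Then $\|K_{\theta''}-K_{\theta'}\|=O(|z|)$, while
$$(\theta''-\theta')[K_{\theta'}]=L_{\theta''}-L_{\theta'}-B''(K_{\theta''}-K_{\theta'})=\Psi z+o(|z|).$$
Thus the inequality in part 4 holds near $p$ with some finite $\Lambda$.

By this bound and continuity, each point $p$ of a stratum $S$ of type 2, 3 or 4 has a radius $r_0(p)\in(0,1]$ with the following property. For all $r\le r_0(p)$, the set $N=S\cap\overline{\mathbb B}(p,r)$ satisfies those of parts 3–5 that apply to its type. Here $\mathbb B$ denotes a ball.

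*A covering.* We use a Whitney-type construction. Let $X$ be a bounded embedded manifold with a function $r_0:X\to(0,1]$. Since $X$ is locally closed, $\overline X\setminus X$ is closed. The function
$$\chi(z)=\min\{1,\operatorname{dist}(z,\overline X\setminus X)\}$$
is $1$-Lipschitz on the ambient space and positive on $X$. The sets
$$X_i=\{p\in\overline X:2^{-i-1}\le\chi(p)\le2^{-i}\},\qquad i\ge0,$$
are compact and have union $X$.

Cover each $X_i$ by finitely many balls $\mathbb B(p,r)$ with $p\in X_i$ and $r=\min\{r_0(p),\chi(p)/4\}$. Each set $N=X\cap\overline{\mathbb B}(p,r)$ is compact. If an ambient point $z$ has $\operatorname{dist}(z,N)<r$, then $\|z-p\|<\chi(p)/2$. It follows that $\chi(p)/2<\chi(z)<3\chi(p)/2$. For fixed $z$ this allows only finitely many $i$, hence only finitely many $N$.

*The charts.* Apply the covering to each stratum of type 2, 3 or 4. For a stratum $S$ of type 1, split the tame set $\{L_\theta:\theta\in S\}$ into finitely many cells, and cover each with $r_0=1$. This gives parts 1 and 3–5.

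If a type 1 chart holds $\theta$, then $\theta[K_S]=L_{\bar\theta}$ for some $\bar\theta\in S$. Since $\bar\theta$ has no decoys, $K_\theta=K_S$. This is part 2. ∎

### C.3 Proof of Lemma 9

*Reset.* Consider a stage of $h$ steps that starts at $x$ with index $i$ and ends at $x'$. Since $|x|>b\ge1$, its expected deviation is at most $C|x|^2$. Also $\mathbb E|x'|^2\le\mu|x|^2$, for a constant $\mu\ge1$ independent of $b$.

Let $\|\theta[F_{i_*}]^h\|\le1/4$, and define the potential
$$V=(4\mu)^{(i_*-i)\bmod M}|x|^2.$$
Let $V'$ be its value after the stage. If the norm is halved, then $V'\le V/4$. We bound the contribution to $\mathbb EV'$ of the event that it is not halved.

- If $i\ne i_*$, the exponent drops by one, so the contribution is at most $V/4$.
- If $i=i_*$, write $x'=\theta[F_{i_*}]^hx+\tilde w$, where $\mathbb E|\tilde w|^2\le C$. Failure to halve implies $|x'|\le2|\tilde w|$. The contribution is at most $4C(4\mu)^M$, which is at most $b^2/4\le V/4$ for large $b$.

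So $\mathbb EV'\le V/2$. The expected sum of $V$ over the stages played is therefore at most twice its initial value. Since $V\ge|x|^2\ge1$ at each such stage, this bounds both the expected deviation and the expected number of stages.

*Run.* Let $\tau$ be the number of steps played. The event $\{t\le\tau\}$ is determined by $x_1,\dots,x_t$. We have $\sum_{t\le\tau}|x_t|^2\le\Gamma n$, which proves the deviation bound.

Put $Z=\sum_{t\le\tau}w_tx_t^\top$. The Gaussian exponential martingale shows that each entry satisfies $\mathbb Ee^{sZ_{il}}\le e^{s^2\Gamma n/2}$ for all real $s$. Hence
$$\mathbb P(\|Z\|\ge ns)\le Ce^{-cns^2}.\tag{12}$$
The tail bound follows from $\xi\le4\|Z\|/n$. Also $|x_{\rm end}|\le C\sqrt n+\max_{t\le n}|w_t|$, so
$$\mathbb E|x_{\rm end}|^8\le Cn^4.\tag{13}$$
If $\delta>\delta_0$, this already gives $\mathbb E|x_{\rm end}|^2\le Cn\delta^2$.

Now let $\delta\le\delta_0$, and put $L=\theta[K]$. By (2), the trajectory $\tilde x_t$ obtained without stopping satisfies
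$$\sum_{t\le n}|\tilde x_t|^2\le C_1\Big(b^2n+\sum_{t\le n}|w_t|^2\Big),\qquad\mathbb E|\tilde x_{n+1}|^4\le C,$$
where $C_1\ge1$ does not depend on $\Gamma$. Take $\Gamma=C_1(b^2+2d)$. The chi-square tail bound gives $\mathbb P(\tau<n)\le e^{-cn}$. Together with (13) and Cauchy–Schwarz, this yields $\mathbb E|x_{\rm end}|^4\le C$.

Finally, $Z'=\sum_{t\le\min(\tau,n-1)}w_tx_t^\top$ also satisfies (12). On $\{\tau=n\}$,
$$\sum_{t\le n}x_tx_t^\top\succeq\sum_{t<n}w_tw_t^\top+Z'L^\top+LZ'^\top.$$
Outside an event of probability $Ce^{-cn}$, the first term is at least $(n/2)I$ and the other two have total norm at most $n/4$. Hence $\mathbb P(\text{void})\le Ce^{-cn}$.

*Probe.* Since $|x|\le b$, the probing step has bounded deviation and $\mathbb E|x'|^2\le C$. Part 1 bounds the reset that follows. Moreover,
$$x'\eta^\top-B=(Ax+w)\eta^\top+B(\eta\eta^\top-I).$$
Given the past, each entry on the right is centered and sub-Gaussian with a uniform constant. Azuma's inequality for sub-Gaussian martingale differences gives the tail bound. ∎
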